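# Trie±: Approximate Quantiles over Long Keys with Polylogarithmic Dependence on the Deletion Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the bounded deletion model, at least a $1/\alpha$ fraction of the inserted items survive. The KLL± sketch approximates ranks in this model by storing $O(\alpha^{1.5}/\epsilon)$ keys, and every comparison-based sketch must store $\Omega(\alpha/\epsilon)$. We show that for long keys the true dependence on $\alpha$ is exponentially smaller.

Suppose that keys have $L$ bits, that the stream is fixed in advance and has length at most $2^L$, and that no key is inserted more than $M$ times. For any constant $\eta>0$, our sketch Trie± answers each rank or quantile query to precision $\epsilon$, with probability $9/10$, using
$$O\big(\epsilon^{-1}L\log^2\alpha+\epsilon^{-1}\alpha^{2+\eta}\log(M/\epsilon)\big)$$
bits. The second term does not involve $L$. When $L\ge\alpha^{2+\eta}\log(M/\epsilon)$, the sketch therefore occupies the space of $O(\epsilon^{-1}\log^2\alpha)$ keys, which is within a factor $O(\log\alpha)$ of optimal. When all insertions precede all deletions and $L\ge\alpha^{4+\eta}\log(M/\epsilon)$, we obtain the optimal bound of $\Theta(\epsilon^{-1}L\log\alpha)$ bits.

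## 1 INTRODUCTION

A quantile sketch summarizes $n$ ordered keys so that ranks can be estimated to within $\epsilon n$. If keys are only inserted, the space of $O(1/\epsilon)$ keys is enough [9, 12]. Database tables also lose rows, and sketches that allow arbitrary deletions pay an additional factor polynomial in the key length $L$ [4, 17]. That factor matters most for long keys such as URLs, file paths and composite attributes.

The *bounded deletion* model of Jayaram and Woodruff [11] promises that the number of insertions is at most $\alpha$ times the size of the dataset. For heavy hitters, norm estimation and several other problems, they showed that deletions then cost a factor of about $\log\alpha$. Zhao, Maiyya, Wiener, Agrawal and El Abbadi [19] brought quantiles into this model. Their KLL± sketch stores a number of keys that is independent of $L$, but it pays a factor $\alpha^{1.5}$. Running separate sketches on the insertions and the deletions pays a factor $\alpha$. Is a polynomial price inherent for quantiles, or can one have space linear in $1/\epsilon$, linear in $L$, and polylogarithmic in $\alpha$?

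We show that all three are possible once $L$ is large enough. The difficulty is that a sketch does not know which keys will survive, so it appears to need a fine summary of everything inserted. Trie± keeps the *shape* of such a summary, as a tree of short fingerprints and counters. Most of the key bits that label the tree are not stored individually. Selected labels are added into a small erasure code, which may be far too full to decode. A deletion shows its key to the sketch again, so its labels can be subtracted, and the code becomes readable once the dataset has shrunk. The main task is to choose the labels so that few remain and the missing ones hardly affect any query.

Call $L$ bits a *word*, let $M$ bound the number of times that any one key is inserted, and put $\mu=\log(M/\epsilon)$. Our results hold for streams fixed in advance, with constant success probability per query.

(i) For arbitrarily interleaved updates, $O(\epsilon^{-1}\log^2\alpha)$ words and $O(\epsilon^{-1}\alpha^{2+\eta}\mu)$ further bits suffice (Theorem 1).

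(ii) For *two-phase* streams, in which all insertions come first, $O(\epsilon^{-1}\log\alpha)$ words and $O(\epsilon^{-1}\alpha^{4+\eta}\mu)$ further bits suffice (Theorem 2). Most experiments in [19] use this pattern.

(iii) If $\epsilon\le1/8$ and $L\ge4\log(\alpha/\epsilon)$, every sketch needs $\Omega(\epsilon^{-1}\log\alpha)$ words, and every comparison-based sketch needs $\Omega(\alpha/\epsilon)$ keys (Theorem 3). These bounds adapt known arguments.

Without deletions, inspecting the bits of long keys gives no asymptotic saving over comparisons for a single query. With deletions, it improves the dependence on $\alpha$ exponentially.

Section 2 fixes the model and reviews earlier sketches. Section 3 presents the core structure, which is designed for short streams. Section 4 reduces general streams to short ones and proves the upper bounds. Section 5 gives the lower bounds, and Section 6 concludes.

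## 2 BACKGROUND

Keys are $L$-bit strings in lexicographic order. An update inserts a key or deletes one live copy of a key. After $I$ insertions and $D$ deletions there are $n=I-D$ live copies. Let $R(q)$ count the live copies that are at most $q$, and let $R^<(q)$ count those smaller than $q$.

A *rank query* $q$ asks for $R(q)$ to within $\epsilon n$. A *quantile query* $\phi\in(0,1]$ asks for a key $y$ with
$$R(y)\ge(\phi-\epsilon)n\qquad\text{and}\qquad R^<(y)\le(\phi+\epsilon)n.$$
The bounded deletion promise is $D\le(1-1/\alpha)I$, that is, $I\le\alpha n$. We need it only at the time of a query.

### 2.1 Randomized Guarantees

The stream and the queries do not depend on the sketch's random choices. Each query must be answered correctly with probability at least $9/10$. Space bounds hold in the worst case and include hash seeds.

The stream has at most $2^L$ updates, and its length is otherwise unknown. The sketch knows $M$. For distinct keys $M=1$, and any bound on the stream length is always a valid $M$. We assume that $\alpha\ge2$, $1/\epsilon\ge2$ and $M$ are powers of two not exceeding $2^L$. Rounding to powers of two affects only constants. Logarithms are binary.

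### 2.2 Quantile Sketch: Insertion-only Model

Karnin, Lang and Liberty [12] achieve $O(1/\epsilon)$ words using only comparisons. Gupta, Singhal and Wu [9] achieve the same bound deterministically for integer keys, by compressing the q-digest [16]. We use the following form of the former result.

**Lemma 1 (KLL [12, Sections 2–3]).** *For every $k\ge1$ there is a comparison-based sketch of $O(k)$ words whose estimate of the rank of any fixed key, after $m$ insertions, is unbiased and has variance at most $m^2/k^2$.*

This is the sketch with geometrically decreasing capacities and a bottom sampler, where the sampler's pending item is counted with its current weight. Its analysis writes the error as a sum of mean-zero increments whose squared magnitudes total $O(m^2/k^2)$. Rescaling $k$ gives the lemma.

### 2.3 Quantile Sketch: Turnstile Model

With unrestricted deletions, the standard method is the Dyadic Count Sketch (DCS) of Wang et al. [17]. Bulánek et al. [4] recently improved its bound for rank queries to $O(\epsilon^{-1}L^{3/2})$ counters. This is nearly optimal among methods based on matrix factorization [4, 13]. Even at one bit per counter, it amounts to $\epsilon^{-1}\sqrt L$ words. Uniform sampling is an alternative, but it needs on the order of $\epsilon^{-2}$ keys.

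### 2.4 Quantile Sketch: Bounded Deletion Model

KLL± [19] gives signs to the items in the KLL compactors. Dyadic SpaceSaving± [18] is a deterministic alternative that runs a frequency sketch on every dyadic level. The experimental baseline in [19] subtracts two KLL sketches, and by Lemma 1 it needs only $k=O(\alpha/\epsilon)$. We know of no earlier bound below $\epsilon^{-1}\min\{\alpha,\sqrt L,1/\epsilon\}$ words.

| Sketch | Space | Model | Key length |
|---|---|---|---|
| KLL [12] | $O(1/\epsilon)$ words | Insertion-only | Any |
| DCS [4, 17] | $O(L^{3/2}/\epsilon)$ counters | Turnstile | Any |
| KLL± [19] | $O(\alpha^{1.5}/\epsilon)$ words | Bounded deletions | Any |
| Two KLL sketches | $O(\alpha/\epsilon)$ words | Bounded deletions | Any |
| **Trie±** | $O(\epsilon^{-1}\log^2\alpha)$ words | Bounded deletions | $L\ge\alpha^{2+\eta}\mu$ |
| **Trie±** | $O(\epsilon^{-1}\log\alpha)$ words | Bounded deletions, two-phase | $L\ge\alpha^{4+\eta}\mu$ |

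**Table 1: Space for one rank query at constant failure probability.**

### 2.5 Borrowed Techniques

Several ingredients of Trie± are classical. Tries of prefix fingerprints appear in [3], our step lengths are those of Fenwick trees [7], and weight classes come from centroid path decompositions [10]. We use Reed–Solomon erasure decoding [15], threshold sampling [6], tracking counters for samples of multisets [8], and merge-and-reduce trees [1]. The rule in Section 3.7 resembles insertion into a digital search tree [5] or a q-digest [16]. Section 4.3 is a streaming form of the difference estimator from survey sampling.

## 3 TRIE± QUANTILE SKETCH

This section treats a stream with at most $s$ insertions, which will later be a sample of the input. Let $F$ be its number of live copies and $S(q)$ its rank function. Given $E>0$, we estimate $S(q)$ with error about $E$. We spend a few short fields per insertion, but only about $F/E$ words, up to a logarithmic factor, on the erasure code.

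Until Section 4.5 we analyze an *ideal execution*. In it, strings are identified without fingerprint collisions, every erasure code can be read, and no size limits apply.

### 3.1 Basic Structure

Let $B=a^r$, where $a\ge2$ is a power of two and $r\ge1$ is an integer. Pad each key with zeros and cut it into $B$ *symbols* of $\lceil L/B\rceil$ bits. For $0<d<B$, let $\mathrm{low}(d)$ be the largest power of $a$ dividing $d$.

The *skeleton* is a rooted tree whose nodes are prefixes of inserted keys. Its root is the empty string. To insert $x$, find the longest prefix of $x$ that is already a node, and let $d$ be its length in symbols. If $d<B$, attach below it a chain consisting of the prefixes of $x$ of lengths
$$d_1=d+1,\qquad d_{i+1}=d_i+\mathrm{low}(d_i),$$
ending at length $B$. The first new node is a *head*, and the others are *links*.

Along the chain, $\mathrm{low}(d_i)$ never decreases and takes each value at most $a-1$ times. An insertion thus creates at most $ar$ nodes. Nodes are never removed or reattached, and no string becomes a node twice.

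The *label* of a non-root node $v$ is the part of $v$ beyond its parent. Its length in symbols is $\ell(v)$. The *path* of $x$ consists of the leaf $x$ and its non-root ancestors. The labels on this path spell $x$, so all of them are available whenever $x$ is inserted or deleted.

Each node stores its fingerprint, its length, a parent pointer and two counters:

- $W(v)$, the number of insertions so far whose path contains $v$;
- $f(v)$, the number of these insertions that are still live.

A node is *open* if it is a head or if $W(v)\ge B$. Other non-root nodes are *closed*. Open nodes store their labels verbatim. Heads account for at most $s$ symbols. The nodes with $W(v)\ge B$ are covered by at most $s/B$ paths, because the lowest such nodes have disjoint subtrees. Open labels therefore take at most $2s$ symbols.

### 3.2 Vaults

Labels of closed nodes are kept, if at all, in a *vault*. Give each symbol position of each node its own nonzero element $\omega$ of a binary field large enough to also represent the symbols. A vault of capacity $K$ stores the sums
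$$\sum_\omega y_\omega\,\omega^j\qquad(j=0,\dots,K-1).$$
Here $\omega$ ranges over the positions of the nodes currently *held*, and $y_\omega$ is the symbol at position $\omega$.

A label can be added or subtracted whenever it is available. The skeleton will determine which nodes are held. If their total label length is at most $K$, solving a Vandermonde system recovers all their labels. Earlier overflows have no effect.

This imposes one constraint on the choice of held nodes: *a node may change status only during an update whose path contains it.*

### 3.3 Conditional Retention

The *class* of $v$ is $\lfloor\log W(v)\rfloor$. Closed nodes fall into at most $H=\log B$ classes. Since $W$ does not increase down a path, the nodes of one class on a path are consecutive.

Consider the moment just after the most recent insertion through $v$. The *run* $P(v)$ consists of $v$ and those non-root ancestors that had the same class as $v$ at that moment. Node $v$ stores the total label length $\sigma(v)$ of its run. The value is left unchanged when other insertions raise the classes of its ancestors.

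Put
$$\theta=\frac{E}{\sqrt{(r+1)HB}},$$
and let $\tau(v)$ be the power of two in $[\theta\sqrt{\sigma(v)},\,2\theta\sqrt{\sigma(v)})$. When $v$ is created, it draws an independent uniform $\xi_v\in[0,1)$.

**Retention rule.** A node $v$ is held exactly when it is closed and $f(v)>\xi_v\tau(v)$.

A closed node is thus held with probability $\min\{1,f(v)/\tau(v)\}$. Since $\tau(v)\le2E$ is a power of two, $O(\log(2+E))$ bits of $\xi_v$ give this probability exactly. All quantities in the rule change only on the path of the updated key, so Algorithm 1 maintains the vault.

**Algorithm 1: Update with key $x$**
```
1  if inserting, attach the new chain of x, if any
2  subtract from the vault the labels of held nodes on the path of x
3  update W and f on this path
4  if inserting, recompute σ on this path and store newly open labels
5  add to the vault the labels of nodes on this path that are now held
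```

### 3.4 Estimating Ranks

Fix a query $q$. A node $v$ is an *exit* if its parent is a prefix of $q$ and $v$ is not. Fingerprints identify all exits. The path of each live key other than $q$ contains exactly one exit. Write $v<q$ if the label of the exit $v$ is smaller than the corresponding symbols of $q$. Then
$$S(q)=f(q)+\sum_{v\text{ exit},\ v<q}f(v),\tag{1}$$
where $f(q)=0$ if $q$ is not a node.

The estimate $\hat S(q)$ follows (1). An open exit has weight $f(v)$, a held exit has weight $\max\{f(v),\tau(v)\}$, and all other exits are ignored. Only stored or held labels are needed.

**An illustrative example.** Take $a=r=2$, with letters as symbols. Inserting `cart` creates the nodes `c`, `ca` and `cart`. Inserting `care` attaches `car` and `care` below `ca`, and inserting `cave` attaches `cav` and `cave` there too.

The query `cars` has the exits `cart`, `care` and `cav`. The last is a head, so its label is known. The runs of the other two are {`c`, `ca`, `cart`} and {`car`, `care`}. They are disjoint because the second insertion raised the class of `ca`. We now show that this always happens within a class.

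### 3.5 Error in Retention

**Lemma 2.** *For every $q$, the sum of $\sigma(v)$ over the closed exits is at most $(r+1)HB$.*

*Proof.* Let $Q$ consist of the heads that are prefixes of $q$ and the links whose parents are prefixes of $q$. A closed exit is a link, and its proper ancestors are prefixes of $q$. Its run is therefore contained in $Q$.

The heads in $Q$ have total label length at most $B$. The root has no link child. A node of length $d$ has at most one link child, created in the same insertion, and that child's label has length $\mathrm{low}(d)$. At most one node of each length is a prefix of $q$. Hence the links in $Q$ have total label length at most
$$\sum_{d=1}^{B-1}\mathrm{low}(d)\le\sum_{j=0}^{r-1}a^j\cdot\frac{B}{a^j}=rB.$$

It remains to show that distinct exits $v,v'$ of the same class $j$ have disjoint runs. No path contains both, so we may assume that the last insertion through $v'$ came after the last insertion through $v$. Just after that later insertion, every common ancestor $w$ satisfied
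$$W(w)\ge W(v)+W(v')\ge2^{j+1}.$$
So $w$ did not have class $j$, and $w\notin P(v')$. Each of the $H$ classes thus contributes at most $(r+1)B$. ∎

The weights given to closed exits are independent. If $f(v)\ge\tau(v)$, the weight is exactly $f(v)$. Otherwise it is $\tau(v)$ with probability $f(v)/\tau(v)$, and zero with the remaining probability. In both cases its mean is $f(v)$ and its variance is at most $\tau(v)^2/4\le\theta^2\sigma(v)$. Lemma 2 gives
$$\mathbb E\big(\hat S(q)-S(q)\big)^2\le\theta^2(r+1)HB=E^2.$$

### 3.6 Load of the Vault

The expected total label length of the held nodes is at most
$$\sum_{v\text{ closed}}\frac{\ell(v)f(v)}{\theta\sqrt{\sigma(v)}}
=\frac1\theta\sum_{\text{live copies }x}\ \sum_{\substack{v\text{ closed, on}\\ \text{the path of }x}}\frac{\ell(v)}{\sqrt{\sigma(v)}}.\tag{2}$$

Fix $x$ and a class $j<H$. Let $v_1,\dots,v_m$ be the nodes on the path of $x$ that now have class $j$, from top to bottom. Put $\Lambda_0=0$ and $\Lambda_i=\ell(v_1)+\dots+\ell(v_i)$.

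Just after the last insertion through $v_i$, the counter $W(v_i)$ already had its present value. The counter $W$ of each of $v_1,\dots,v_{i-1}$ was then at least $W(v_i)$ and at most its own present value. All these nodes therefore had class $j$, and $\sigma(v_i)\ge\Lambda_i$. It follows that
$$\sum_{i=1}^m\frac{\ell(v_i)}{\sqrt{\sigma(v_i)}}\le\sum_{i=1}^m2\big(\sqrt{\Lambda_i}-\sqrt{\Lambda_{i-1}}\big)=2\sqrt{\Lambda_m}.$$

The path has total label length $B$. By Cauchy–Schwarz over the $H$ classes, the inner sum in (2) is at most $2\sqrt{HB}$. Substituting the value of $\theta$, we have proved the following.

**Proposition 1.** *For any interleaving of updates and any fixed $q$, the estimate $\hat S(q)$ has mean squared error at most $E^2$. The expected number of held symbols is at most $2\sqrt{r+1}\,(F/E)\,B\log B$.*

### 3.7 Two-Phase Streams

If all insertions come first, a different rule removes the factor $\log B$. Take $r=1$, so that the skeleton is the ordinary trie on symbols. Assume that $E\le B$ and that each deletion names the insertion it cancels.

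- An insertion *claims* the topmost $\lceil B/E\rceil$ unclaimed nodes on its path, or all of them if there are fewer. A node is claimed at most once.
- A deletion opens every node on its path that has a sibling.
- A node is held exactly when its claimant is live or $f(v)>E$.

Again, status changes only on the updated path. At most $2s$ nodes have siblings, so open labels take at most $4s$ symbols. Live claims cover at most $F\lceil B/E\rceil\le2FB/E$ symbols. The nodes with $f(v)>E$ lie on at most $F/E$ paths.

Estimate $S(q)$ by (1), restricted to open or held exits, each with weight $f(v)$. Consider a live copy whose exit $v$ is omitted. There are two cases.

*The node $v$ is unclaimed.* Then this copy claimed $\lceil B/E\rceil$ nodes above $v$, all of them prefixes of $q$. There are at most $B$ such nodes, so at most $E$ copies fall in this case.

*The claimant of $v$ has been deleted.* The trie was already final at that deletion, and $v$ was not opened, so $v$ has no sibling. Its parent is therefore the longest prefix of $q$ in the trie. Only one exit can be of this kind. It is not held, so $f(v)\le E$.

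**Proposition 2.** *For a two-phase stream with $r=1$ and $E\le B$, this rule has error at most $2E$ for every $q$ and holds at most $3(F/E)B$ symbols.*

## 4 SAMPLER AND RESIDUAL SKETCH

The skeleton has nodes for every distinct inserted key, so we run it on a sample. A sample that is accurate by itself would need about $\alpha/\epsilon^2$ insertions. To keep the space linear in $1/\epsilon$, we use a sample whose size is linear in $1/\epsilon$ and sketch its error separately.

### 4.1 Sampling under Deletions

Treat the live copies of each key as a stack, so that every deletion cancels a definite insertion. Let $h$ be a pairwise independent hash function from keys to $[0,1)$. We use $O(L)$ bits of precision, enough to represent all rates below.

Insertion $i$, of key $x$, draws an independent uniform $e_i\in\{0,\dots,M-1\}$ and receives the *priority* $(e_i+h(x))/M$. For a power of two $p\le1$, the insertion is *sampled at rate $p$* if its priority is less than $p$. Let $Z_i$ indicate this event.

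**Lemma 3.** *We have $\mathbb EZ_i=p$, and $\mathrm{Var}(\sum_iw_iZ_i)\le2p\sum_iw_i^2$ for all fixed reals $w_i$.*

*Proof.* If $pM\ge1$, then $Z_i=1$ exactly when $e_i<pM$, and the $Z_i$ are independent. Otherwise $Z_i=1$ exactly when $e_i=0$ and $h(x)<pM$. Insertions of different keys are then uncorrelated. Two insertions of the same key have covariance $p/M-p^2\in[0,p/M]$. Each insertion has fewer than $M$ such partners, and $|w_iw_j|\le(w_i^2+w_j^2)/2$ gives the bound. ∎

For each live sampled insertion, a table stores a serial number, the key's fingerprint, and the number of copies above it in its stack. An insertion of the same key increments this counter. A deletion decrements it, or cancels the sampled insertion if the counter is zero. In the latter case we call the deletion sampled as well.

Only keys that pass the *filter* $h(x)<pM$ can be sampled, so only these keys are looked up. This allows the fingerprint length to be independent of the stream length.

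### 4.2 Unknown Stream Length

Fix a constant $\eta\in(0,1]$ and a power of two $t\in[1,\alpha]$. The main case is $t=1$. Let $\gamma$ be a small constant, and let $C\ge1$ be a constant that is large in terms of $\gamma$. Put $k=t/\epsilon$, and let $g$ and $T$ be the least powers of two with
$$g\ge\alpha^{\eta/10},\qquad T\ge C(\alpha g/t)^2\log\alpha.$$

We count $n$ exactly and store the first $k$ updates verbatim. For each *horizon* $N=kg^j$ with $j\ge1$, one *instance* answers the queries made after $m$ updates, where $N/g<m\le N$. Its batch length and sampling rate are
$$b=\max\{k,N/T\},\qquad p=k/b.$$
Thus $pN\le Tk$, with equality if $p<1$.

The instance is created after update $b\le N/g$ and is discarded when update $N+1$ arrives. At most $1+\log_gT=O(1)$ instances exist at once.

To initialize instances, a global reservoir keeps the $O(k)$ insertions of least priority, with ties broken by arrival time. It stores their keys, their stack counters, and whether they are live. An insertion in the reservoir has been there since it arrived, so these data are exact. At time $b$, the reservoir supplies the live insertions sampled at rate $p$. We put them into the instance's table and skeleton, and then pass on every later sampled update. If the input is two-phase, so is the skeleton's stream.

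At a query we have $m\le2I\le2\alpha n$. The power of two $\nu$ with $\nu\le n<2\nu$ therefore satisfies
$$N/(2\alpha g)\le\nu\le N.\tag{3}$$
For each of the $O(\log\alpha)$ possible values of $\nu$, the instance keeps a vault with parameter
$$E=\gamma\epsilon p\nu.$$
A query uses the vault for the current $\nu$. For that vault, $\mathbb EF/E\le2/(\gamma\epsilon)$.

### 4.3 Sketching the Sampling Error

The *residual* is $G(q)=R(q)-S(q)/p$. If $p=1$ it vanishes, and we put $\hat G=0$. Assume now that $p<1$.

For an update $u$, let $x_u$ be its key, $\chi_u=\pm1$ its sign, and $Z_u$ the indicator that it is sampled. Cut the stream into at most $T$ batches of $b$ updates, the last possibly incomplete. Then $G=\sum_AG_A$, where
$$G_A(q)=\sum_{u\in A}\chi_u(1-Z_u/p)\,\mathbf 1[x_u\le q].$$

During a batch $A$ we run four independent copies of the sketch in Lemma 1. They receive the insertions, the deletions, the sampled insertions and the sampled deletions. Their signed and scaled sum is an estimate $\tilde G_A$.

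For the first batch, we copy the first two sketches from a pair that has run since the start of the stream. We copy its live sampled keys from the reservoir, so that part of its estimate is exact.

The first batch and the current batch keep these representations. The other batches are the leaves of a balanced binary tree. Each tree node $J$ independently chooses a uniform $k$-subset of its $|J|$ updates by reservoir sampling. The keys of these updates are its *pivots*.

When $J$ is complete, we build a table with one value per pivot:

- For a leaf $A$, the value at $y$ is $\tilde G_A(y)$.
- For an internal node, it is the sum of its children's tables evaluated at $y$.

We then discard the sketches or tables that were used. A table is evaluated at any key by rounding that key down to a pivot. If there is no such pivot, we round to $-\infty$ and return zero. Only $O(\log T)$ tables, sketches and reservoirs coexist, and they take $O(k\log T)$ words.

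Let $\hat G(q)$ be the sum of all retained estimates at $q$. Unfolding the tables gives
$$\hat G(q)=\sum_A\tilde G_A(q_A).$$
Here $q_A\le q$ results from successive roundings on the way down to $A$, and it depends only on the pivots. Let $X$ be the set of updates $u$ with $q_A<x_u\le q$, where $A$ is the batch of $u$. Then
$$\hat G(q)-G(q)=\sum_A\big(\tilde G_A(q_A)-G_A(q_A)\big)-\sum_{u\in X}\chi_u(1-Z_u/p).\tag{4}$$

*The first sum.* Condition on the pivots and the sample. The terms are then independent with mean zero. If $A$ has $s_A$ sampled updates, its term has variance at most $(b^2+s_A^2/p^2)/k^2$.

We can write $s_A=\sum_iw_iZ_i$ with $w_i\in\{0,1,2\}$ and $\sum_iw_i\le b$. Lemma 3 gives $\mathbb Es_A^2\le k^2+4k\le5k^2$. So the first sum has second moment at most $6T/p^2$. Its conditional mean is zero, so it is uncorrelated with the second sum.

*The second sum.* Suppose that $J$ rounds $y$ down to $y'$. The value $y$ depends only on the pivots of proper ancestors of $J$. List the updates of $J$ with key at most $y$ in decreasing order of key. Those with key in $(y',y]$ form an initial segment of this list that contains no chosen update. Their expected number is therefore at most $|J|/k$.

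Every update in $X$ is passed over by one such rounding. Summing over the levels of the tree,
$$\mathbb E|X|\le(1+\log T)N/k=(1+\log T)T/p.$$

Now condition on the pivots, and group each deletion with the insertion it cancels. The second sum becomes $\sum_iw_i(1-Z_i/p)$, with $w_i\in\{-1,0,1\}$ and $\sum_iw_i^2\le|X|$. The pivots are independent of the sample, so Lemma 3 bounds its second moment by $2|X|/p$.

Altogether, (4) has second moment at most $(8+2\log T)T/p^2$. By (3),
$$\frac1p=\frac N{Tk}\le\frac{2\alpha g}{tT}\,\epsilon\nu.\tag{5}$$
The second moment is thus at most $4(8+2\log T)\epsilon^2\nu^2/(C\log\alpha)$. Since $\log T\le\log C+O(\log\alpha)$, a sufficiently large $C$ gives the following.

**Proposition 3.** *The residual sketch takes $O(k\log\alpha)$ words. For every fixed $q$, it satisfies $\mathbb E(\hat G(q)-G(q))^2\le\gamma^2\epsilon^2\nu^2$.*

### 4.4 Estimating Ranks and Quantiles

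A rank query returns $\hat R(q)=\hat S(q)/p+\hat G(q)$. Apply Proposition 1 or 2 conditionally on the sample, and combine it with Proposition 3. This gives
$$\mathbb E\big(\hat R(q)-R(q)\big)^2\le2\cdot4E^2/p^2+2\gamma^2\epsilon^2\nu^2\le10\gamma^2\epsilon^2n^2.\tag{6}$$
The query fails with probability at most $10\gamma^2$.

For quantile queries we use a second, independent set of priorities, with its own global reservoir. Put $c=512$. For each $\nu$, we track the sample at rate $p'=\min\{1,c/(\epsilon\nu)\}$ and call its live keys *candidates*. They are held in a further vault, in which each symbol is a whole key and each position is the serial number of an insertion. The expected number of candidates at the query is at most $2c/\epsilon$.

We return the smallest candidate $y$ with $\hat R(y)\ge(\phi-\epsilon/2)n$. The candidates are independent of $\hat R$, so (6) applies to each of them.

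*An answer exists and is not too large.* Sort the live copies, and consider the positions within $\epsilon n/4$ of $\lceil\phi n\rceil$. There are at least $\epsilon n/4$ such positions. If $p'=1$, all of them are candidates. Otherwise, Lemma 3 and Chebyshev's inequality show that at least one is a candidate, except with probability $8/c$.

Fix such a candidate $y^*$. It satisfies $R(y^*)\ge(\phi-\epsilon/4)n$ and $R^<(y^*)\le(\phi+\epsilon/4)n$. By (6), it passes the test except with probability $160\gamma^2$. If it passes, the answer $y$ is at most $y^*$, and $R^<(y)\le(\phi+\epsilon)n$.

*The answer is not too small.* For $j\ge1$, consider the distinct live keys $y$ with
$$(\phi-(j+1)\epsilon)n\le R(y)<(\phi-j\epsilon)n.$$
Apart from the smallest, these keys have at most $\epsilon n$ copies in total. The expected number of them that are candidates is therefore at most $1+p'\epsilon n\le1+2c$. Each passes the test only if its error exceeds $j\epsilon n/2$, which has probability at most $40\gamma^2/j^2$. Summing over $j$, some candidate of rank below $(\phi-\epsilon)n$ passes with probability $O(c\gamma^2)$.

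For a small enough $\gamma$, either kind of query fails with probability at most $1/20$ in the ideal execution.

### 4.5 Space Bound

For general streams, take $r=\lceil20/\eta\rceil$ and the least power of two $a$ with $a^r\ge T$. Then $B=\Theta(T)$ and $a=O(T^{1/r})$. For two-phase streams, take $t=r=1$ and $B=T$. Then $E\le\gamma\epsilon Tk\le B$, as Proposition 2 requires.

We now impose size limits. An instance that would exceed a limit stops and answers arbitrarily. Since $T\ge2\alpha g/t$, inequality (5) gives $p'\le cp$ for every $\nu$. This is also true when $p=1$. All candidate samples are thus contained in one sample of rate $\min\{1,cp\}$.

For the instance and the value of $\nu$ used by a fixed query, the following bounds hold in expectation:

1. Each of the two samplers selects $O(k)$ insertions by time $b$, and $O(Tk)$ by time $N$.
2. At most $O(TkM)$ distinct keys pass the filters by time $N$.
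3. There are $O(1/\epsilon)$ candidates at the query.
4. The label vault holds $O(\epsilon^{-1}B\log B)$ symbols at the query, or $O(\epsilon^{-1}B)$ in the two-phase case.

Set the reservoir sizes, the table sizes, the bound $s$ and the vault capacities to large constant multiples of these values. By Markov's inequality, all four bounds hold up to that constant, except with probability $1/40$.

In that event, the ideal execution identifies only $(\alpha M/\epsilon)^{O(1)}$ distinct strings. They are the keys that pass a filter and the prefixes of the sampled keys, the candidates and the query. This set does not depend on the fingerprint function. A pairwise independent function with $\lambda=O(\log(\alpha M/\epsilon))$ output bits is injective on it, except with probability $1/40$. Its seed takes $O(L+B)$ bits.

Outside these two events, the real execution agrees with the ideal one. The total failure probability is at most $1/10$.

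Every counter and pointer in the skeleton and the sample tables takes $O(\lambda)$ bits. A field element of a label vault takes $L/B+O(\lambda)$ bits. For general streams, one instance uses the following space.

| Component | Bits |
|---|---|
| Residual sketch, reservoirs and seeds | $O(kL\log\alpha+T)$ |
| Sample tables | $O(Tk\lambda\log\alpha)$ |
| Skeleton nodes | $O(Tka\lambda)$ |
| Open labels | $O(kL+Tk)$ |
| Label vaults | $O(\epsilon^{-1}(L+T\lambda)\log^2\alpha)$ |
| Candidate vaults | $O(\epsilon^{-1}L\log\alpha)$ |

Here $Tk=O(\epsilon^{-1}t^{-1}\alpha^{2+\eta/5}\log\alpha)$, $a=O(\alpha^{3\eta/20})$ and $\lambda=O(\mu\log\alpha)$. There are $O(1)$ instances at any time. Adding the rows proves the main result, under the conventions of Section 2.1.

**Theorem 1.** *Let $\eta>0$ be constant and let $1\le t\le\alpha$. Consider bounded deletion streams of $L$-bit keys, each inserted at most $M$ times. There is a sketch that answers each rank or quantile query with probability at least $9/10$ and uses*
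$$O\!\left(\frac{L\,(t+\log\alpha)\log\alpha}{\epsilon}+\frac{\alpha^{2+\eta}\log(M/\epsilon)}{t\,\epsilon}\right)$$
*bits. In particular, $O(\epsilon^{-1}\log^2\alpha)$ words suffice when $L\ge\alpha^{2+\eta}\log(M/\epsilon)$.*

For shorter keys, choosing $t$ near $\max\{1,\alpha\sqrt{\mu/(2L)}\}$ gives $O(\epsilon^{-1}(\log^2\alpha+\alpha^{1+\eta}\sqrt{\mu/L}))$ words.

For two-phase streams, two rows of the table change. The label vaults shrink by a factor $\log\alpha$. The skeleton has $O(T^2k)$ nodes, and each node records one claimant for each of the $O(\log\alpha)$ vaults. Since $T^2=O(\alpha^{4+2\eta/5}\log^2\alpha)$, we obtain the second result.

**Theorem 2.** *In the setting of Theorem 1, suppose that all insertions precede all deletions. Then*
$$O\big(\epsilon^{-1}L\log\alpha+\epsilon^{-1}\alpha^{4+\eta}\log(M/\epsilon)\big)$$
*bits suffice.*

The correct answers to a query form an interval. The median answer of $O(\log(1/\delta))$ independent copies therefore fails with probability at most $\delta$. With $O(\log(1/(\epsilon\delta)))$ copies of precision $\epsilon/2$, a union bound over a grid of $O(1/\epsilon)$ values of $\phi$ makes all quantiles correct at once.

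## 5 LOWER BOUNDS

Assume that $\epsilon\le1/8$ and $L\ge4\log(\alpha/\epsilon)$. Both arguments below use two-phase streams of distinct keys.

### 5.1 Arbitrary Sketches

We adapt the geometric construction used for heavy hitters in [11, Theorem 12] and for turnstile quantiles in [4, Theorem 5.1].

In *augmented indexing*, Alice has a bit string, and Bob has a position and all the bits before it. If one message from Alice lets Bob find the bit at his position with probability $9/10$, the message length must be linear in the length of the string. This holds even with shared randomness [2, 14].

Put $m=1/(8\epsilon)$. For each level $0\le j<\log\alpha$ and each $0\le i<m$, Alice inserts a block of $2^j$ keys
$$(j,\ i,\ z_{j,i},\ e),\qquad0\le e<2^j.$$
The fields $j,i,e$ take at most $2\log(\alpha/\epsilon)$ bits, which leaves at least $L/2$ bits for the payload $z_{j,i}$. Her string is the concatenation of the payloads in order of decreasing level. She sends the sketch to Bob.

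Suppose that Bob wants a bit of $z_{j,i}$. He knows all higher levels and deletes them. Now $n=m(2^{j+1}-1)$, so $I<\alpha m\le\alpha n$ and $\epsilon n<2^j/4$. He also knows the number $\rho$ of keys before block $(j,i)$.

With rank queries, he asks for the key consisting of $j$, $i$, the known prefix of $z_{j,i}$, a zero, and then only ones. Its rank is $\rho+2^j$ if his bit is zero, and $\rho$ otherwise. With quantile queries, he takes $\phi n=\rho+2^{j-1}$. Every valid answer lies between the first and last keys of the block, inclusive, and so contains $z_{j,i}$. Either way he learns his bit, and the sketch has $\Omega(mL\log\alpha)$ bits.

### 5.2 Comparison-Based Sketches

A comparison-based sketch stores at most $K$ keys and may use unlimited other memory. It accesses keys only by comparing stored keys and the key of the current update or query. It answers quantile queries with stored keys. The following argument quantifies an observation in [17, 19]. A related bound for counter-based frequency sketches appears in [18].

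Let $n=1/(4\epsilon)$ and $I=\alpha n$. Insert the keys $x_i=2i+\beta_i$ for $0\le i<I$, where the $\beta_i$ are independent random bits. Comparisons among these keys do not depend on the bits. Choose $i$ uniformly, and delete all keys except those at $n$ cyclically consecutive indices starting at $i$.

With probability at least $1-K/I$, the key $x_i$ is not stored when the insertions end. In that case the rest of the execution, including a rank query for $2i$, is independent of $\beta_i$. Since $\epsilon n=1/4$, a correct answer to this query determines $\beta_i$. Similarly, the quantile query with $\phi n=R(x_i)-1/2$ has $x_i$ as its only valid answer.

The failure probability is therefore at least $(1-K/I)/2$, which forces $K\ge4I/5=\alpha/(5\epsilon)$.

**Theorem 3.** *Let $\epsilon\le1/8$ and $L\ge4\log(\alpha/\epsilon)$. Any sketch for rank queries, or for quantile queries, in the bounded deletion model needs $\Omega(\epsilon^{-1}L\log\alpha)$ bits. Any comparison-based sketch must store $\Omega(\alpha/\epsilon)$ keys. Both bounds hold for two-phase streams with $M=1$.*

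## 6 CONCLUSIONS

Under bounded deletions, comparison-based quantile sketches need $\Theta(\alpha/\epsilon)$ keys. For sufficiently long keys, Trie± reduces the space to $O(\epsilon^{-1}\log^2\alpha)$ words, and to the optimal $\Theta(\epsilon^{-1}\log\alpha)$ words on two-phase streams. In this range, quantiles join the problems for which bounded deletions have only a polylogarithmic cost.

Three questions remain. First, a factor $\log\alpha$ separates the bounds for interleaved updates. Second, we have not shown that an additive term polynomial in $\alpha$ is necessary. That term restricts the polylogarithmic bound to $\alpha$ somewhat below $\sqrt{L/\mu}$, and when $\mu=\Theta(L)$ our bound gives no gain over two KLL sketches. Third, KLL± is mergeable, whereas we give no merge operation for Trie± and do not know whether a mergeable sketch can match its space.

## REFERENCES

[1] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi. 2012. Mergeable summaries. In *PODS*.

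[2] Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. 2004. The sketching complexity of pattern matching. In *RANDOM*.

[3] D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna. 2009. Monotone minimal perfect hashing: searching a sorted table with O(1) accesses. In *SODA*.

[4] J. Bulánek, R. Kumar, R. Meka, J. Nelson, and T. Sarlós. 2026. A matrix factorization approach in turnstile streaming. arXiv:2607.28819.

[5] E. Coffman and J. Eve. 1970. File structures using hashing functions. *Commun. ACM* 13.

[6] N. Duffield, C. Lund, and M. Thorup. 2005. Learn more, sample less: control of volume and variance in network measurement. *IEEE Trans. Inf. Theory* 51.

[7] P. Fenwick. 1994. A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24.

[8] R. Gemulla, W. Lehner, and P. Haas. 2007. Maintaining Bernoulli samples over evolving multisets. In *PODS*.

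[9] M. Gupta, M. Singhal, and H. Wu. 2024. Optimal quantile estimation: beyond the comparison model. In *FOCS*.

[10] D. Harel and R. Tarjan. 1984. Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.* 13.

[11] R. Jayaram and D. Woodruff. 2018. Data streams with bounded deletions. In *PODS*. arXiv:1803.08777.

[12] Z. Karnin, K. Lang, and E. Liberty. 2016. Optimal quantile approximation in streams. In *FOCS*. arXiv:1603.05346.

[13] H. Lin, V. Mirrokni, and D. Woodruff. 2026. A near-optimal lower bound for prefix-matrix factorizations. arXiv:2608.08238.

[14] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. 1998. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57.

[15] I. Reed and G. Solomon. 1960. Polynomial codes over certain finite fields. *J. SIAM* 8.

[16] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. 2004. Medians and beyond: new aggregation techniques for sensor networks. In *SenSys*.

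[17] L. Wang, G. Luo, K. Yi, and G. Cormode. 2013. Quantiles over data streams: an experimental study. In *SIGMOD*.

[18] F. Zhao, D. Agrawal, A. El Abbadi, and A. Metwally. 2022. SpaceSaving±: an optimal algorithm for frequency estimation and frequent items in the bounded-deletion model. *PVLDB* 15(6).

[19] F. Zhao, S. Maiyya, R. Wiener, D. Agrawal, and A. El Abbadi. 2021. KLL± approximate quantile sketches over dynamic datasets. *PVLDB* 14(7), 1215–1227.
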